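\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amsfonts,amsthm}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\title{Space lower bounds for improper linear classification\\ in the streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Kur and Shamir proved that a one-pass algorithm needs $\Omega(\gamma^{-4})$ bits to find a hyperplane that approximately separates a dataset of margin $\gamma$. We show that nearly the same bound holds for algorithms that may output \emph{any} classifier: error $\eps$ requires $\gamma^{-4+O(1/\log(1/\eps))}$ bits. The hard stream is a random sample sorted by label, and the perceptron learns the same sample with $\widetilde O(\gamma^{-2})$ bits once it is shuffled. For hyperplanes we also determine the dependence on the error: the memory complexity is $\widetilde\Theta(\gamma^{-4}/\eps)$ for every $\eps\le0.49$.
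\end{abstract}

\section{Introduction}

The number of samples and the time needed to learn a large-margin linear separator are well understood. The memory that is needed depends on the order of the data. If unit vectors that are separable with margin $\gamma$ arrive i.i.d., the perceptron learns from them while storing one weight vector, which takes $\widetilde O(\gamma^{-2})$ bits after a random projection. For a worst-case order, \citet{DKS19} showed that $\Omega(\gamma^{-4})$ bits are needed to output a hyperplane that errs on a small constant fraction of the stream. They also showed that $\widetilde O(\gamma^{-4}/\eps)$ bits suffice for error $\eps$, by storing a projected subsample.

Their lower bound depends on the output being a hyperplane. Its hard streams can have $O(\gamma^{-2})$ points, and then a table of fingerprints classifies them perfectly with $\widetilde O(\gamma^{-2})$ bits. Adding points does not repair the argument. The first half of the stream lies on two translates of a subspace, and a single vector orthogonal to that subspace identifies these points together with their labels. This leaves open whether the quadratic cost disappears for \emph{improper} learners, such as ensembles, neural networks, or methods that fit a separate model to each class.

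We show that it does not, and we settle the dependence on $\eps$ for hyperplanes:
\begin{itemize}
\item \textbf{Arbitrary classifiers:} Producing any classifier with error $\eps$ on a stream of margin $\gamma$ requires $\gamma^{-4+O(1/\log(1/\eps))}$ bits. Thus for every $\delta>0$ there is a constant error at which $\gamma^{-4+\delta}$ bits are needed, and $\Omega(\gamma^{-4})$ bits are needed when $\eps$ is polynomially small in $\gamma$.
\item \textbf{Hyperplanes:} Producing a hyperplane with error $\eps$ requires $\Omega(\gamma^{-4}/\eps)$ bits for all $\eps\le0.49$. In particular, $51\%$ accuracy already requires $\Omega(\gamma^{-4})$ bits.
\end{itemize}
The first result is derived from a statistical problem, which is the simplest case of class-incremental learning:
\begin{itemize}
\item \textbf{Two classes in sequence:} The learner sees $m$ i.i.d.\ negative examples in $\R^d$, then $m$ i.i.d.\ positive ones, and is tested on fresh examples. We construct linearly separable classes for which a small constant test error requires $\Omega(d^2)$ bits if $m=O(d)$. For any polynomial $m$ and any $\delta>0$, a sufficiently small constant test error requires $d^{2-\delta}$ bits.
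\end{itemize}

These bounds leave little room in the following respects:
\begin{itemize}
\item By the algorithm of \citet{DKS19}, the exponent $4$ is the best possible, and the bound for hyperplanes is tight up to logarithmic factors in both parameters.
\item Some control over the order is necessary, because of the perceptron. The bound for arbitrary classifiers only sorts a random sample by label.
\item To prove a bound of $b$ bits against arbitrary classifiers, the stream must have $\widetilde\Omega(b)$ points, or else it can be memorized. Ours has $\widetilde O(\gamma^{-4}/\eps)$ points.
\end{itemize}

The last item is the main difficulty. The learner receives far more data than it needs statistically, and the data are noiseless, so any access to both labels at once lets it make progress. In our construction the separator is the sum of two random orthogonal directions $\mu$ and $v$. To a learner with small memory, the negative class looks like a standard Gaussian. The positive class reveals $\mu$ and conceals $v$. Knowing $\mu$ would have made it easy to extract $v$ from the negative examples, but they are gone by the time $\mu$ is known.

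Two questions remain open for arbitrary classifiers: whether the exponent is exactly $4$ at a fixed constant training error, and whether the factor $1/\eps$ is necessary. All of our results concern a single pass, and we have not optimized constants.

\subsection*{Prior Work}

The closest result is that of \citet{DKS19}. To our knowledge, no bound close to $\gamma^{-4}$ was known for improper learning of separable data. \citet{BBS22} prove memory lower bounds for improper learning of sparse models, which decay inversely with the length of the stream. \citet{CPP22} prove improper lower bounds for continual learning that grow with the number of tasks, for a class built from lines over a finite field. \citet{Evron23} analyze forgetting by particular linear learners on separable data. \citet{DF20} use moment matching to show that large-margin learning is hard for non-interactive protocols with privacy or communication constraints; a streaming algorithm, in contrast, is adaptive. \citet{DPSV12} give a lower bound of $\Omega(1/\eps)$ on the one-way communication needed to find a separator.

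Our analysis builds on the time--space lower bounds of \citet{Raz16,Raz17} and \citet{GRT18} (see \citet{SSV19} for regression), and most directly on recent work of \citet{PGVSV27}. They study the hidden-direction distributions of \citet{DKS17}, which are Gaussian in all directions but one. Under a smoothing condition of order $n$, they show that distinguishing such a distribution from a Gaussian with $m$ samples requires $\Omega(d^2/m^{2/n})$ bits. The smoothing condition, the bound on high moments of mixtures and the truncation of likelihoods are due to them, and Lemmas~\ref{lem:moment} and~\ref{lem:stream} below are variants of their estimates. We prove these variants in full, because a testing bound does not suffice here: the two halves of our stream have correlated secrets, and combining them requires a pointwise bound on the posterior with an exponentially small exception. Hidden directions with a missing tail also appear in statistical query lower bounds, for example in \citet{DIKM26}. The new ingredients here are the separable two-class instance and its two-stage analysis.

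The result on hyperplanes consists of two reductions from a lemma of \citet{DKS19}. One of them uses the standard method of proving direct sums by compressing messages \citep{HJMR10}.

\paragraph{Paper organization.} We define the model in Section~\ref{sec:prel} and state the theorems in Section~\ref{sec:main}. Section~\ref{sec:summary} explains the proofs. Appendix~\ref{app:aux} collects the known facts that we use, and Appendix~\ref{app:proofs} gives the remaining proofs in full.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.} The letters $C,C_0,C_1$ and $c,c_0,c_1$ stand for large and small positive absolute constants. Those without a subscript may change between occurrences. Logarithms are natural unless a base is given, and $\widetilde O$ hides factors polylogarithmic in $1/\gamma$, $1/\eps$ and the stream length. We write $\N$ for the standard Gaussian measure on the space at hand, $Z$ for a standard normal variable that is independent of everything else, and $\pi$ for the uniform distribution on the unit sphere. For measures, $\nu\le H\pi$ means that $\nu$ has density at most $H$ with respect to $\pi$. For a function $g$, $\|g\|_k$ is its norm in $L^k(\N)$.

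\paragraph{One-pass algorithms.} We use the model of \citet{DKS19}.
\begin{definition}
A \emph{one-pass algorithm with $b$ bits of memory} has a state in $\{0,1\}^b$, which is initially fixed. At step $t$ it replaces the state by a measurable function of $t$, the state and the $t$-th example. Its output is a function of the last state. In a \emph{randomized} algorithm all these functions may also depend on a random seed, which is not charged to the memory.
\end{definition}

\paragraph{Classifiers, error and margin.} A dataset is a sequence of pairs $(x_i,y_i)$ with $\|x_i\|=1$ and $y_i\in\{-1,1\}$. It has \emph{margin} at least $\gamma$ if some unit vector $w$ satisfies $y_iw^\top x_i\ge\gamma$ for all $i$. A \emph{classifier} is any measurable function $f$ with values in $\{-1,1\}$, and its \emph{training error} is the fraction of $i$ with $f(x_i)\ne y_i$. The training error of a \emph{hyperplane} $w$ is the fraction of $i$ with $y_iw^\top x_i\le0$.

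\paragraph{One-way protocols.} Two parties hold one input each and share a random seed. The first sends a single message to the second, who produces the output. If they hold a prefix and the remaining suffix of a stream, they can run a one-pass algorithm by passing its state.

\section{Main Results}\label{sec:main}

We begin with the two-class problem, deduce from it the bound for arbitrary classifiers, and then turn to hyperplanes.

\subsection{Two classes in sequence}

Fix an even integer $n\ge2$ and put
\[
R=\sqrt{12n},\qquad \eps_n=e^{-330n}.
\]
The construction uses a bounded random variable that, once enough Gaussian noise is added, is nowhere much denser than a Gaussian.

\begin{lemma}\label{lem:oned}
There is a random variable $Y$ with $|Y|\le R$ whose density $\Lambda$ with respect to $\N$ satisfies $\Lambda\le e^{7n}$ and
\begin{equation}\label{eq:smooth}
\E\,\Lambda\big(\rho u+\sqrt{1-\rho^2}\,Z\big)\le\exp\big((C_0\rho^2)^n\big)
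\qquad\text{for all }u\in\R,\ \rho\in[0,1/2].
\end{equation}
\end{lemma}

Let $(\mu,v)$ be a uniformly random orthonormal pair in $\R^d$, and define
\[
\theta=\frac{\mu+v}{\sqrt2},\qquad T=\{x:\mu^\top x\ge4R\}.
\]
Let $\N_T$ be $\N$ conditioned on $T$. The negative and the positive class are
\[
P^-(dx)=\Lambda(\theta^\top x)\,\N(dx),\qquad P^+(dx)=\Lambda(v^\top x)\,\N_T(dx).
\]
They are linearly separable, since almost surely
\begin{equation}\label{eq:gap}
\theta^\top x\le R\ \text{ under }P^-,\qquad
\theta^\top x\ge\frac{4R-R}{\sqrt2}\ge2R\ \text{ under }P^+.
\end{equation}
The \emph{test error} of a classifier is $\err_{\mu,v}(f)=P^-(f=1)+P^+(f=-1)$.

\begin{theorem}\label{thm:two}
Let $m\ge d$, put $\kappa=d\,(d/m)^{1/(n-1)}$, and assume that $\kappa\ge C(n+\log m)$. Suppose that a randomized one-pass algorithm with at most $c\kappa^2$ bits of memory reads $m$ independent samples from $P^-$ and then $m$ independent samples from $P^+$. Then its output $f$ satisfies
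\[
\Pr\big[\err_{\mu,v}(f)\le\eps_n\big]\le e^{-c\kappa},
\]
where the probability is over $(\mu,v)$, the samples and the seed.
\end{theorem}

The proof is in Appendix~\ref{app:two}. For fixed $n$, a learner that stores its input reaches test error $\eps_n$ with $m=O(d)$, and at this sample size the theorem requires $\Omega(d^2)$ bits. More data helps little: multiplying $m$ by $L$ lowers the bound only by the factor $L^{2/(n-1)}$. This lets us make the stream too long to memorize.

\subsection{Arbitrary classifiers}

\begin{theorem}\label{thm:improper}
Let $0<\gamma\le\eps\le c$. There is a distribution over datasets of margin at least $\gamma$, with $\widetilde O(\gamma^{-4}/\eps)$ points in dimension $O(\gamma^{-2}\log(1/\eps))$ and with all negative examples first, that has the following property. Every randomized one-pass algorithm that outputs a classifier of training error at most $\eps$ with probability at least $e^{-1/\gamma}$ uses at least
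\[
c\,\gamma^{-4+C/\log(1/\eps)}
\]
bits of memory.
\end{theorem}

For $\eps<\gamma$, the case $\eps=\gamma$ gives a bound of $\Omega(\gamma^{-4})$.

\begin{proof}
Let $n$ be the largest even integer with $\eps_n^2\ge\eps$. Then $n=\Theta(\log(1/\eps))$, and $n\ge12$ since $\eps$ is small. Put
\[
d=\lfloor n/(6\gamma^2)\rfloor\ge\gamma^{-2},\qquad m=\lceil d^2/\eps\rceil .
\]
As $\eps^{1/(n-1)}$ is bounded below by an absolute constant,
\[
\kappa\ge c\,d^{1-1/(n-1)}\ge c\,\gamma^{-2+2/(n-1)}\ge c\,\gamma^{-3/2}.
\]
Also $n+\log m=O(\log(1/\gamma))$, so Theorem~\ref{thm:two} applies.

Take the stream of Theorem~\ref{thm:two}, label its halves $-1$ and $1$, and replace each $x$ by the unit vector in the direction of $(x,\sqrt d)\in\R^{d+1}$. Let $E$ be the event that $\|x\|^2\le7d$ for all $2m$ points. The hard distribution is this one conditioned on $E$.

By (\ref{eq:gap}), the vector $w=(\theta,-3R/(2\sqrt d))$ satisfies $y\,w^\top(x,\sqrt d)\ge R/2$ on every example, and $\|w\|\le\sqrt2$. Hence on $E$ the margin is at least $R/(8\sqrt d)\ge\gamma$. By (\ref{eq:tails}) in Appendix~\ref{app:aux}, both $P^-$ and $P^+$ are at most $e^{327n}\N$, and so $\Pr[E]\ge1-2me^{327n-2d}\ge1/2$.

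Consider an algorithm with $b\le c\kappa^2\le d^2$ bits, running on the unconditioned stream. We view its output as a classifier on $\R^d$. Fix its seed and $(\mu,v)$. A fixed classifier with $\err_{\mu,v}(f)>\eps_n$ makes more than $\eps_nm$ mistakes on the stream in expectation, while training error $\eps$ allows only $2\eps m\le\eps_nm/2$. The algorithm has at most $2^b$ possible outputs. By the Chernoff bound, the probability that one of them has test error above $\eps_n$ and training error at most $\eps$ is at most $2^be^{-\eps_nm/8}\le e^{-d}$.

Together with Theorem~\ref{thm:two}, this bounds the success probability conditioned on $E$ by $2(e^{-c\kappa}+e^{-d})<e^{-1/\gamma}$. A successful algorithm therefore has $b>c\kappa^2\ge c\,\gamma^{-4+4/(n-1)}$.
\end{proof}

\subsection{Hyperplanes}

\begin{theorem}\label{thm:proper}
Let $0<\gamma\le c$ and $0<\eps\le0.49$. Suppose that a randomized one-pass algorithm, on every dataset of margin at least $\gamma$, outputs a hyperplane of training error at most $\eps$ with probability at least $2/3$. Then it uses $\Omega(\gamma^{-4}/\eps)$ bits of memory. This holds already for datasets of $O(\gamma^{-2}/\eps)$ points in dimension $O(\gamma^{-2}+1/\eps)$.
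\end{theorem}

The proof is in Appendix~\ref{app:proper}. It works with any constant below $1/2$ in place of $0.49$, with the other constants adjusted.

\section{Proof summary}\label{sec:summary}

\paragraph{A good classifier must depend on $v$.} The positive class lies inside the halfspace $T$, and so does a fraction $e^{-O(n)}$ of the negative class. This fraction is much larger than $\eps_n$. Suppose that one classifier is good for a set of directions $v$ that is not exponentially small. The average of $P^+$ over that set is very close to $\N_T$, so the classifier must accept nearly all of $T$ in Gaussian measure. Since $P^-$ has bounded density with respect to $\N$, it then accepts most of the negative examples in $T$, which is a contradiction (Lemma~\ref{lem:fixed}).

\paragraph{Neither half of the stream reveals $v$.} A party who holds the entire first half can estimate $\pm\theta$ and send it, so we cannot argue by communication across one cut, as \citet{DKS19} do. We use the memory bound at every step, through the following statement (Lemma~\ref{lem:stream}), in which $k=\Theta(\kappa)$:
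\begin{center}
\emph{If the memory is at most $ck^2$, then replacing the samples of one half by Gaussian noise\\ decreases the probability of any event by at most a factor $e^{\ell}$,\\ up to an additive error $e^{k/12-\ell}$, for all $1\le\ell\le k/3$.}
\end{center}
Here the event may depend on both the hidden direction and the state. We first apply this to the second half, with $\mu$ given for free and $\ell=k/3$. It shows that from any \emph{fixed} intermediate state the algorithm succeeds with probability at most $2e^{-k/4}$. The actual intermediate state does depend on $v$. A second application, to the first half and with $\ell=k/6$, removes that dependence at the cost of a factor $e^{k/6}$.

\paragraph{Hyperplanes.} A subspace $W$ can be encoded as a block of examples on which only vectors nearly orthogonal to $W$ have noticeable advantage. For small $\eps$, the stream begins with $\Theta(1/\eps)$ independent blocks. A later example activates one of them and leaves the others trivially satisfiable, so the algorithm must keep $\Omega(d^2)$ bits about each. For $\eps$ near $1/2$, we use a constant number of blocks and plant a hard instance between every two of them. A hyperplane with $51\%$ accuracy has an advantage on two blocks, and so it solves one of the instances.

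\appendix

\section{Auxiliary mathematical results}\label{app:aux}

\subsection{Hermite polynomials and quadrature}

The following facts are classical; see \citet{Szego}. Let $\varphi$ be the standard normal density. The monic Hermite polynomial $\He_n$ is defined by $\varphi^{(n)}=(-1)^n\He_n\varphi$. Its zeros are simple, symmetric about $0$, and contained in $[-2\sqrt n,2\sqrt n]$. For even $n$, grouping them into pairs $\pm r$ gives
\begin{equation}\label{eq:he}
|\He_n(y)|\le\max(y^2,4n)^{n/2}.
\end{equation}
For even $n$ we also have $\He_n(y)=\He_n(0)(1-ny^2/2+\cdots)$. The inverse squares of the zeros therefore sum to $n$, and every zero has absolute value at least $1/\sqrt n$.

\begin{claim}[Gauss quadrature]\label{cl:quad}
There is a random variable $X$, supported on the zeros of $\He_n$, such that $\E\,q(X)=\E\,q(Z)$ for every polynomial $q$ of degree less than $2n$.
\end{claim}

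\begin{claim}[Hermite interpolation]\label{cl:interp}
For every smooth $F\colon\R\to\R$ there is a polynomial $q$ of degree less than $2n$ such that, for each $y$,
\[
F(y)=q(y)+F^{(2n)}(\xi_y)\,\He_n(y)^2/(2n)!
\]
for some $\xi_y$ with $\xi_y^2\le\max(y^2,4n)$.
\end{claim}

\subsection{Concentration}

The bound $\Pr[Z\ge t]\ge\varphi(t+1)$ for $t\ge0$ and the Chernoff bound for chi-squared variables give
\begin{equation}\label{eq:tails}
\Pr[Z\ge7R]\ge e^{-320n},\qquad \N\{x\in\R^d:\|x\|^2>7d\}\le e^{-2d}.
\end{equation}
For the next two facts see \citet{Ver18}. The first is concentration on the sphere, applied to a $1$-Lipschitz function with mean at most $\sqrt{k/D}$.

\begin{claim}\label{cl:proj}
If $k\ge1$ and $W\subseteq\R^D$ is a subspace of dimension at most $k$, then
$\pi\{\theta:\|\Proj_W\theta\|^2>Ck/D\}\le e^{-2k}$.
\end{claim}

\begin{claim}[Uniform convergence]\label{cl:vc}
Given at least $CD$ i.i.d.\ samples from any distribution on $\R^D$, with probability at least $0.9$ the empirical frequency of every slab $\{g:|w^\top g|<a\}$ is within $0.005$ of its probability.
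\end{claim}

\subsection{Communication}

\begin{lemma}[{\citealp[Appendix B.2]{DKS19}}]\label{lem:dks}
There are constants $c_0,c_f\in(0,1]$ such that the following holds for large even $d$. Let $V,U\subseteq\R^d$ be independent uniformly random subspaces of dimensions $d/2$ and $d/2-1$, conditioned on the existence of a unit vector orthogonal to both whose first coordinate is at least $c_f$. Suppose that a one-way protocol on inputs $V$ and $U$ outputs, with probability at least $e^{-cd}$, a unit vector $w$ with $\max(\|\Proj_Vw\|,\|\Proj_Uw\|)\le c_0$. Then it communicates $\Omega(d^2)$ bits.
\end{lemma}

We call such a pair $(V,U)$ a \emph{null vector instance}. Note that it admits a vector $u$ orthogonal to $V$ and $U$ with $u_1=1$ and $\|u\|\le1/c_f$.

\begin{lemma}[\citealp{LE18}]\label{lem:compress}
Let $(V,M)$ be random variables with mutual information $I$ bits. Using shared randomness, a party who holds $V$ can send a message of expected length at most $I+\log_2(I+1)+5\le2I+6$, from which the other party obtains an exact sample of $M$ given $V$.
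\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Two classes in sequence (Theorem~\ref{thm:two})}\label{app:two}

Throughout this subsection, $k$ is an integer with $2\le k\le d/C_1$, and
\[
\beta=(C_1k/d)^n+e^{7n-k}.
\]
The first two lemmas are stated in $\R^D$, where $D\in\{d-1,d\}$, and follow the method of \citet{PGVSV27}. For a measure $\nu$ on $\Sp^{D-1}$, write $\Lambda_\nu(x)=\int\Lambda(\theta^\top x)\,d\nu(\theta)$.

\begin{lemma}\label{lem:moment}
Every probability measure $\nu\le e^k\pi$ satisfies $\|\Lambda_\nu\|_k\le e^\beta$.
\end{lemma}

\begin{proof}
Let $\rho^2=Ck/D$, with the constant of Claim~\ref{cl:proj}. For a large enough $C_1$ we have $\rho\le1/2$ and $C_0\rho^2\le C_1k/d$. Define $B(r)=\exp((C_0\rho^2)^n)$ for $r\le\rho$, and $B(r)=e^{7n}$ for $r>\rho$.

Draw $\theta_1,\dots,\theta_k$ independently from $\nu$, and draw $x\sim\N$. Then $\|\Lambda_\nu\|_k^k=\E\prod_j\Lambda(\theta_j^\top x)$. Let $W_j$ be the span of $\theta_1,\dots,\theta_{j-1}$, and let $\rho_j=\|\Proj_{W_j}\theta_j\|$. Given all the $\theta_i$ and $\Proj_{W_j}x$, the first $j-1$ factors are determined, and $\theta_j^\top x$ is distributed as $\rho_ju+(1-\rho_j^2)^{1/2}Z$ for some number $u$. By Lemma~\ref{lem:oned}, the conditional mean of the $j$-th factor is at most $B(\rho_j)$. Removing the factors from last to first gives
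\[
\|\Lambda_\nu\|_k^k\le\E\prod_{j=1}^kB(\rho_j).
\]
By Claim~\ref{cl:proj}, $\Pr[\rho_j>\rho\mid\theta_1,\dots,\theta_{j-1}]\le e^ke^{-2k}$. Hence
\[
\E[B(\rho_j)\mid\theta_1,\dots,\theta_{j-1}]\le\exp((C_0\rho^2)^n)+e^{7n-k}\le e^\beta,
\]
and the expected product is at most $e^{k\beta}$.
\end{proof}

\begin{lemma}\label{lem:stream}
Consider a deterministic one-pass algorithm with $b$ bits and any fixed initial state. Let $\theta\sim\pi$, and let $S_m$ be its state after $m$ independent samples from $\Lambda(\theta^\top x)\N(dx)$. Let $S_m^0$ be its state after $m$ independent samples from $\N$, which are also independent of $\theta$. Then for every $1\le\ell\le k/3$ and every measurable $\psi$ with values in $[0,1]$,
\[
\E\,\psi(\theta,S_m)\le e^\ell\,\E\,\psi(\theta,S_m^0)+\Delta e^{-\ell},
\qquad\text{where }\Delta=4m^2\,4^{b/k}e^{2m\beta}.
\]
\end{lemma}

\begin{proof}
Put $H=e^\ell$. Denote the Gaussian samples by $z_t$, the states of the two runs by $S_t$ and $S_t^0$, and the law of $S^0_t$ by $q_t$. By absolute continuity, states with $q_t(s)=0$ have probability zero in both runs, and we ignore them.

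\emph{Truncated likelihoods.} Let $F_0=1$, and for $t\ge1$ define
\[
G_t(\theta,s)=\E\big[F_{t-1}(\theta,S^0_{t-1})\,\Lambda(\theta^\top z_t)\mid S^0_t=s\big],
\qquad F_t=G_t\,\mathbf 1\{G_t\le H\},
\]
where $\theta$ is held fixed in the expectation. In other words, $q_tG_t(\theta,\cdot)$ results from applying one step of the algorithm, with a sample from $\Lambda(\theta^\top x)\N(dx)$, to the measure $q_{t-1}F_{t-1}(\theta,\cdot)$. Such a step preserves total mass. By induction $q_t(s)F_t(\theta,s)\le\Pr[S_t=s\mid\theta]$. At time $m$ the missing mass, averaged over $\theta$, equals $\sum_{t=1}^m\delta_t$, where
\[
\delta_t=\E\big[G_t(\theta,S_t^0)\,\mathbf 1\{G_t(\theta,S^0_t)>H\}\big].
\]
Since $F_m\le H$, we obtain $\E\,\psi(\theta,S_m)\le H\,\E\,\psi(\theta,S_m^0)+\sum_t\delta_t$. It remains to show that $\delta_t\le\Delta/(mH)$.

\emph{A fixed test function.} Call $\phi$ \emph{admissible} if $0\le\phi\le H$ and $\int\phi\,d\pi=1$. Fix such a function, and define the random variables
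\[
a_t=\int\phi(\theta)F_t(\theta,S_t^0)\,d\pi(\theta),\qquad
\bar a_t=\int\phi(\theta)G_t(\theta,S_t^0)\,d\pi(\theta)\ \ge\ a_t .
\]
Given $S^0_{t-1}$, the measure $\phi F_{t-1}\pi$ is at most $\max(a_{t-1},1)\,\nu$ for some probability measure $\nu\le(H^2+1)\pi\le e^k\pi$. To get $\nu$, normalize the measure if $a_{t-1}\ge1$, and add $(1-a_{t-1})\pi$ to it otherwise. The sample $z_t$ is independent of $S^0_{t-1}$, so Jensen's inequality and Lemma~\ref{lem:moment} give
\[
\E\,\bar a_t^k\le\E\Big(\int\phi(\theta)F_{t-1}(\theta,S^0_{t-1})\Lambda(\theta^\top z_t)\,d\pi(\theta)\Big)^k
\le e^{k\beta}\big(1+\E\,a_{t-1}^k\big).
\]
As $a_0=1$, it follows that $\E\,\bar a_t^k\le(t+1)e^{kt\beta}\le2me^{km\beta}$.

\emph{All test functions.} Fix $t$, and let $Q(s)$ be the supremum of $\int\phi\,G_t(\cdot,s)\,d\pi$ over admissible $\phi$. The previous bound implies $q_t(s)Q(s)^k\le2me^{km\beta}$ for each $s$. Summing over the $2^b$ states,
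\[
\big(\E\,Q(S_t^0)^k\big)^{1/k}\le A:=e^{m\beta}(2^{b+1}m)^{1/k}.
\]
Let $\Omega_s=\{\theta:G_t(\theta,s)>H\}$. If $\pi(\Omega_s)\le1/H$, then some admissible $\phi$ equals $H$ on $\Omega_s$, and so $\int_{\Omega_s}G_t\,d\pi\le Q(s)/H$. Otherwise $\mathbf 1_{\Omega_s}/\pi(\Omega_s)$ is admissible. In that case $Q(s)\ge H$ and $\int_{\Omega_s}G_t\,d\pi\le Q(s)\le Q(s)^2/H$. Using $k\ge2$ and $A\ge1$, we conclude that
\[
\delta_t\le\frac{A+A^2}{H}\le\frac{2A^2}{H}\le\frac{4m\,4^{b/k}e^{2m\beta}}{H}.\qedhere
\]
\end{proof}

Next we show that a classifier that is chosen knowing only $\mu$ almost never succeeds.

\begin{lemma}\label{lem:fixed}
Assume that $\beta\le\eps_n^2$. Fix $\mu$ and a classifier $f$, and let $v$ be uniform on the unit sphere of $\mu^\perp$. Then $\Pr_v[\err_{\mu,v}(f)\le\eps_n]\le e^{-k}$.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $\nu$ be the law of $v$ conditioned on this event. Lemma~\ref{lem:moment}, applied in $\mu^\perp$, gives
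\[
\|\Lambda_\nu-1\|_2^2=\|\Lambda_\nu\|_2^2-1\le e^{2\beta}-1\le4\eps_n^2 .
\]
The average of $P^+$ over $v\sim\nu$ has density $\Lambda_\nu$ with respect to $\N_T$, and under $\N_T$ the projection of $x$ to $\mu^\perp$ is standard Gaussian. Therefore
\[
\N_T(f=-1)\le\E_{v\sim\nu}P^+(f=-1)+\|\Lambda_\nu-1\|_2\le3\eps_n .
\]
Take any $v$ with $\err_{\mu,v}(f)\le\eps_n$. Since $P^-\le e^{7n}\N$,
\[
P^-(T)\le P^-(f=1)+e^{7n}\,\N(T\cap\{f=-1\})\le\eps_n+3e^{7n}\eps_n\le4e^{-323n}.
\]
On the other hand, $\mu^\top x$ is distributed as $(Y+Z)/\sqrt2$ under $P^-$. As $Y\ge-R$ and $6/\sqrt2>4$, (\ref{eq:tails}) gives $P^-(T)\ge\Pr[Z\ge7R]\ge e^{-320n}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By fixing the seed, we may assume that the algorithm is deterministic.

\emph{Parameters.} Let $k=\lfloor c_1\kappa\rfloor$. The definition of $\kappa$ gives $\kappa\le d$ and $m(\kappa/d)^n=\kappa$. Since $n\ge2$, for a small enough $c_1$ we have $k\le d/C_1$ and
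\[
(C_1k/d)^n\le(C_1c_1)^n\le\eps_n^2/2,\qquad
m\,(C_1k/d)^n\le(C_1c_1)^2\kappa\le k/200 .
\]
Taking $C$ large in the assumption $\kappa\ge C(n+\log m)$ ensures that $k\ge1000$, that $e^{7n-k}\le\min(\eps_n^2/2,1/m)$, and that $4m^2\le e^{k/50}$. Taking $c$ small ensures that the memory satisfies $b\le k^2/100$. Altogether,
\[
\beta\le\eps_n^2,\qquad \Delta\le e^{k/12}.
\]

\emph{The second half.} Let $p(\mu,v,s)$ be the probability that the algorithm, when it is in state $s$ after step $m$ and then reads $m$ samples from $P^+$, outputs $f$ with $\err_{\mu,v}(f)\le\eps_n$. Fix $\mu$ and $s$, and condition on the values of $\mu^\top x$ for all $m$ samples. These values are independent of $v$ and of the projections of the samples to $\mu^\perp$. What remains is a deterministic one-pass algorithm that reads samples from $\Lambda(v^\top x)\N(dx)$ in $\mu^\perp$, where $v$ is uniform.

Apply Lemma~\ref{lem:stream} to it, with $\ell=k/3$ and with $\psi$ the indicator of success. In the Gaussian run the output is independent of $v$, so Lemma~\ref{lem:fixed} yields
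\begin{equation}\label{eq:second}
\E_v\,p(\mu,v,s)\le e^{k/3}e^{-k}+e^{k/12-k/3}\le2e^{-k/4}\qquad\text{for all }\mu,s.
\end{equation}

\emph{The first half.} The direction $\theta$ is uniform on $\Sp^{d-1}$. Given $\theta$, the state $S_m$ after the first half is independent of $(\mu,v)$. The success probability is therefore $\E\,\psi(\theta,S_m)$, where now $\psi(\theta,s)=\E[p(\mu,v,s)\mid\theta]$. By (\ref{eq:second}), $\E\,\psi(\theta,s)\le2e^{-k/4}$ for every fixed $s$. Lemma~\ref{lem:stream} with $\ell=k/6$ gives
\[
\E\,\psi(\theta,S_m)\le2e^{k/6-k/4}+e^{k/12-k/6}=3e^{-k/12}\le e^{-c\kappa}.\qedhere
\]
\end{proof}

\subsection{Hyperplanes (Theorem~\ref{thm:proper})}\label{app:proper}

Let $\eta=c_0/200$, where $c_0$ is the constant of Lemma~\ref{lem:dks}. We use the encoding of subspaces from \citet{DKS19}, in a form that applies to accuracies near $1/2$.

\begin{claim}\label{cl:block}
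For large $D$ there is $N=O(D)$ such that every subspace $W\subseteq\R^D$ has a list $L(W)$ of $N$ nonzero vectors, each of norm at most $3\sqrt D$, with the following properties:
\begin{itemize}
\item[(a)] If $w\perp W$ and $w_1=1$, then $w^\top x=\eta$ for all $x\in L(W)$.
\item[(b)] If $w^\top x>0$ for at least $0.505N$ of the vectors, then $w_1>0$ and $\|\Proj_Ww\|\le c_0w_1$.
\end{itemize}
\end{claim}

\begin{proof}
Draw $N/2$ standard Gaussian vectors $g_i$ in $W$. Condition on the event, of positive probability, that all of them have norm at most $2\sqrt D$ and that the conclusion of Claim~\ref{cl:vc} holds. Let $L(W)$ consist of the vectors $\eta e_1\pm g_i$. Property (a) is immediate. In (b), at least $1\%$ of the pairs have both inner products positive, which means that $|w^\top g_i|<\eta w_1$. Hence $w_1>0$, and this slab has Gaussian probability at least $0.005$. That probability is at most $\eta w_1/\|\Proj_Ww\|$, and (b) follows.
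\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $\A$ be the algorithm and $b$ its memory. In both constructions below, all labels are $1$, and the examples are normalized before they are given to $\A$. Both have margin at least $c/\sqrt d$, so we may take an even $d=\Theta(\gamma^{-2})$.

\emph{The case $\eps\le1/12$.} Let $K=\lfloor1/(4\eps)\rfloor-2\ge1/(16\eps)$ and $\lambda=4\sqrt d/c_f$. Draw independent null vector instances $(V_j,U_j)$ for $j\le K$, and a uniform index $J\le K$. The stream lies in $\R^d\times\R^K\times\R$ and consists of $K+2$ blocks of $N$ examples:
\begin{itemize}
\item for $j=1,\dots,K$, the vectors $(x,-\lambda e_j,\lambda)$ with $x\in L(V_j)$;
\item the vectors $(x,0,0)$ with $x\in L(U_J)$;
\item $N$ copies of $(0,\lambda e_J,-\lambda)$.
\end{itemize}
Let $u$ be orthogonal to $V_J$ and $U_J$, with $u_1=1$ and $\|u\|\le1/c_f$, and put $w^*=(u,e_J,1-\eta/(2\lambda))$. Its inner product with an example is $\eta/2$ in block $J$ and in the last block, and is $\eta$ in the block of $U_J$. In every other block it is at least $\lambda-\eta/2-3\sqrt d/c_f\ge\eta/2$. Since $\|w^*\|=O(1)$ and the examples have norm $O(\sqrt d)$, the margin is as claimed.

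Suppose that $\A$ outputs $(w,a,t)$ with training error at most $\eps$. It then makes at most $\eps(K+2)N\le N/4$ mistakes. In particular it is correct on the last block, so $a_J>t$. Every example of block $J$ on which it is correct therefore has $w^\top x>\lambda(a_J-t)>0$. Thus Claim~\ref{cl:block}(b) applies to $w$ for both $L(V_J)$ and $L(U_J)$, and $w/\|w\|$ solves the instance $(V_J,U_J)$.

Fix a seed of $\A$ for which this happens with probability at least $2/3$, and let $M$ be the state after the first $K$ blocks. The $V_j$ are independent, so $\sum_jI(V_j;M)\le b$. We obtain a protocol for a single instance $(V,U)$ as follows. The parties draw $J$ from their shared randomness and treat $(V,U)$ as $(V_J,U_J)$. By Lemma~\ref{lem:compress}, the first party conveys a sample of $M$ given $V_J=V$, using at most $2b/K+6$ bits in expectation. The second party resumes $\A$ from this state on the last two blocks. This reproduces the correct joint distribution, because $M$ and $U_J$ are independent given $(J,V_J)$. If we abort whenever the message exceeds $6(2b/K+6)$ bits, the success probability is still at least $1/2$. Lemma~\ref{lem:dks} now gives $b=\Omega(Kd^2)=\Omega(\gamma^{-4}/\eps)$.

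\emph{The case $1/12<\eps\le0.49$.} Let $K=200$ and $D=1+\binom K2(d-1)$. For each pair $i<j\le K$, let $E_{ij}\subseteq\R^D$ be spanned by $e_1$ and by $d-1$ coordinate vectors that belong to no other pair. Draw an independent null vector instance $(V_{ij},U_{ij})$ in each $E_{ij}$, and let
\[
W_i=\sum_{j>i}V_{ij}+\sum_{j<i}U_{ji}.
\]
The stream is $L(W_1),\dots,L(W_K)$. The vectors $u$ of the different instances all have first coordinate $1$, so they are restrictions of a single vector $w^*\in\R^D$. This vector has norm $O(1)$ and is orthogonal to every $W_i$. Claim~\ref{cl:block}(a) gives the required margin.

A hyperplane $w$ with accuracy at least $0.51$ has accuracy at least $0.505$ on two blocks, since $0.505+0.5/K<0.51$. Hence there is a fixed pair $i<j$ on which the output of $\A$ has this property with probability at least $10^{-5}$. When it does, let $w'$ be the projection of $w$ to $E_{ij}$. By Claim~\ref{cl:block}(b), $\|w'\|\ge w_1>0$, and the projections of $w'$ to $V_{ij}\subseteq W_i$ and to $U_{ij}\subseteq W_j$ have norm at most $c_0w_1$. So $w'/\|w'\|$ solves the instance $(V_{ij},U_{ij})$.

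Two parties can therefore plant their inputs as this instance and draw all other instances from their shared randomness. The first runs $\A$ on blocks $1,\dots,i$ and sends the state, and the second completes the run. By Lemma~\ref{lem:dks}, $b=\Omega(d^2)=\Omega(\gamma^{-4}/\eps)$.
\end{proof}

\subsection{The one-dimensional distribution (Lemma~\ref{lem:oned})}

We first bound the smoothed law of the quadrature variable $X$ from Claim~\ref{cl:quad}, and then remove its atoms while keeping its support bounded. Quadrature was used for hidden directions by \citet{DKS17}, and the first step is a case of the link between higher-order convexity and smoothing found by \citet{PGVSV27}.

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
Inequality (\ref{eq:smooth}) is trivial for $\rho=0$, so let $0<\rho\le1/2$ and $\sigma=\sqrt{1-\rho^2}$.

\emph{Smoothing $X$.} Fix $u$, and let
\[
F(y)=\frac{\varphi((u-\rho y)/\sigma)}{\sigma\varphi(u)} .
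\]
Then $\E F(X)$ is the density at $u$ of $\rho X+\sigma Z$ with respect to $\N$, and $\E F(Z)=1$. The polynomial $q$ of Claim~\ref{cl:interp} agrees with $F$ on the support of $X$. Hence $\E F(X)=\E\,q(X)=\E\,q(Z)$, that is,
\begin{equation}\label{eq:rem}
\E F(X)=1-\frac{\E\big[F^{(2n)}(\xi_Z)\,\He_n(Z)^2\big]}{(2n)!}.
\end{equation}
For $\xi=\xi_y$ and $r=(u-\rho\xi)/\sigma$, we have $F^{(2n)}(\xi)=(\rho/\sigma)^{2n}\He_{2n}(r)F(\xi)$. This can be negative only if $r^2\le8n$. In that case $|\He_{2n}(r)|\le(8n)^n$ by (\ref{eq:he}), and $u^2\le2\rho^2\xi^2+2r^2$ gives
\[
F(\xi)=\sigma^{-1}e^{(u^2-r^2)/2}\le2e^{\rho^2\xi^2+r^2/2}\le2e^{y^2/4+5n}.
\]
By (\ref{eq:he}) again, $\He_n(y)^2\le(y^2+4n)^n\le8^n\,n!\,e^{(y^2+4n)/8}$. Substitute these bounds into (\ref{eq:rem}), and use $\E e^{3Z^2/8}=2$ and $n^n\,n!\le(2n)!$. The result is
\[
\E F(X)\le1+\alpha,\qquad\alpha=(C\rho^2)^n,
\]
for all $u$. Thus the law of $\rho X+\sigma Z$ is at most $(1+\alpha)\N$.

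\emph{Removing the atoms.} Let $X_1,X_2,X_3$ be independent copies of $X$, let $\omega$ be independent of them and uniform on $\Sp^2$, and put $Y=\sum_i\omega_iX_i$. Then $|Y|\le\sqrt{3\cdot4n}=R$. A coordinate of $\omega$ is uniform on $[-1,1]$, so given the $X_i$, the variable $Y$ is uniform on $[-a,a]$ with $a=(\sum_iX_i^2)^{1/2}\ge1/\sqrt n$. Its Lebesgue density is therefore at most $\sqrt n/2$, and
\[
\Lambda\le\frac{\sqrt n}{2\varphi(R)}=\sqrt{\pi n/2}\;e^{6n}\le e^{7n}.
\]
Finally, given $\omega$, the variable $\rho Y+\sigma Z$ has the same law as $\sum_i\omega_i(\rho X_i+\sigma Z_i)$, where the $Z_i$ are independent standard normal variables. The joint law of the three variables $\rho X_i+\sigma Z_i$ is at most $(1+\alpha)^3\N$. So the law of $\rho Y+\sigma Z$ is at most $e^{3\alpha}\N$. Its density with respect to $\N$ is the continuous function $u\mapsto\E\,\Lambda(\rho u+\sigma Z)$, and (\ref{eq:smooth}) follows with $C_0=3C$.
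\end{proof}

\end{document}
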